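# A Short Proof of the Error Bound for Distributed U-statistics-based Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wan, Zhang and Zhou (2023) introduced two distributed estimators for minimizing a pairwise risk. Their main theorem bounds the mean squared error by the leading term of the centralized estimator plus an explicit remainder. We give a short proof that treats both estimators at once, using one deterministic inequality and one moment lemma. The resulting bound is two-sided, allows any initial estimator in the parameter space, and removes a factor equal to the number of machines from one remainder term. In growing dimension the published statement needs a correction: $\log p$ must be multiplied by a variance parameter $v$ of the Hessian. We prove the corrected theorem under the original hypotheses and recover the published inequality whenever $v$ is bounded. An example shows that the published inequality can fail otherwise.

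## 1. Introduction

In pairwise ranking, rank regression and related problems, the empirical risk is a U-statistic. If $N=nK$ observations are held on $K$ machines, most pairs are unavailable to any one machine. Chen et al. (2023) proposed two estimators for this setting, called SU-ERM and OS-ERM, which use only within-machine pairs. Their main result, Theorem 4, bounds the mean squared error (MSE) of SU-ERM. Their Theorem 8 is its counterpart for OS-ERM.

The original argument has several stages. It intersects $K+1$ good events, compares the distributed estimator with the global minimizer, linearizes that minimizer, and compares complete with incomplete U-statistics. OS-ERM needs a further argument involving inverse Hessians and the convergence of Newton's method.

We avoid these stages by comparing each estimator directly with its own linear approximation. The surrogate risk is nonincreasing along the segment from the approximation to the estimator. Evaluating its derivative at one point of this segment gives an error bound valid for every sample, and the MSE bound follows by integration. The probabilistic tools are symmetrization and the scalar and matrix Khintchine inequalities. No result of Chen et al. (2023) is assumed.

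The published theorem is false in its literal generality, so our statement differs from it in three respects.

- The quantity $\log p$, where $p$ is the dimension, becomes $v\log p$, with $v$ defined in (4). This changes nothing when $v$ is bounded. Example 1 shows that the factor cannot be omitted.
- The constant depends on the radius of the parameter space, as it does implicitly in the original proof.
- The one-step estimator is kept inside the parameter space. Example 2 shows that this and the preceding convention are necessary.

Section 2 discusses earlier work, Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. Appendix A.1 contains the entire proof of the main theorem. Its consequences and the examples are treated in Appendices A.2 and A.3.

## 2. A Review of Related Studies

For losses of one observation, the gradient-corrected surrogate is due to Shamir et al. (2014) and Jordan et al. (2019). The analysis of Chen et al. (2023) follows the latter paper and is the only earlier argument we know for the general pairwise MSE bound. Fan et al. (2021) gave a deterministic contraction analysis, also centred at the global minimizer, assuming strong convexity and similar local Hessians. Huang and Huo (2015) bounded the MSE of a one-step estimator that uses the global Hessian. More recently, Zhang et al. (2026) studied the pairwise surrogate for sparse convoluted rank regression.

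Our ingredients have established sources. Using convexity to obtain consistency and linearization together is the method of Hjort and Pollard (1993). The cancellation in the surrogate gradient appears in Jordan et al. (2019) and Chen et al. (2023). Controlling exceptional samples through compactness and high moments follows Zhang et al. (2013). The decomposition of a U-statistic and its representation through disjoint pairs are due to Hoeffding (1948, 1963). Our Hessian estimate uses the argument of Rudelson (1999), as developed by Chen, Gittens and Tropp (2012).

The contribution here is the reduction of the whole analysis to Proposition 1, together with the corrected dependence on dimension.

## 3. Preliminaries and Problem Formulation

We write $|\cdot|$ for the Euclidean or spectral norm and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Throughout, $n,p\ge2$ and $K\ge1$. For $p=1$, read $\log p$ as $1$.

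### 3.1 The Pairwise Risk

Let $\ell(\theta;z,z')$ be symmetric in $(z,z')$, and convex and twice continuously differentiable in $\theta\in\Theta\subset\mathbb R^p$. For independent $Z,Z'$ with a common law, let $\theta^*$ minimize $\mathcal L_0(\theta)=\mathbb E\ell(\theta;Z,Z')$.

Machine $k$ holds $Z_{k,1},\dots,Z_{k,n}$, and all $N=nK$ observations are independent copies of $Z$. For a symmetric kernel $\phi$, put

$$
U_k\phi=\binom n2^{-1}\sum_{i<j}\phi(Z_{k,i},Z_{k,j}),
\qquad
\widetilde U\phi=\frac1K\sum_{k=1}^K U_k\phi .
$$

The local and averaged risks are $\mathcal L_n^k(\theta)=U_k\ell(\theta)$ and $\widetilde{\mathcal L}_N(\theta)=\widetilde U\ell(\theta)$. The global estimator $\widehat\theta_N$ minimizes the average loss over all $\binom N2$ pairs.

### 3.2 The SU-ERM and OS-ERM Estimators

Let $\widehat\theta_0\in\Theta$ be an initial estimator, which may depend arbitrarily on the data. The SU-ERM and OS-ERM estimators minimize over $\Theta$ the respective convex functions

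$$
\mathcal S_N(\theta)=\mathcal L_n^1(\theta)-\big(\nabla\mathcal L_n^1(\widehat\theta_0)-\nabla\widetilde{\mathcal L}_N(\widehat\theta_0)\big)^\top\theta, \tag{1}
$$

$$
\mathcal S_N^Q(\theta)=\nabla\widetilde{\mathcal L}_N(\widehat\theta_0)^\top(\theta-\widehat\theta_0)
+\tfrac12(\theta-\widehat\theta_0)^\top\nabla^2\mathcal L_n^1(\widehat\theta_0)(\theta-\widehat\theta_0). \tag{2}
$$

From now on, $\mathcal S$ denotes either function and $\widetilde\theta$ any measurable choice of its minimizer.

## 4. Theoretical Results

Let $B_\rho$ be the open ball of radius $\rho\in(0,1)$ about $\theta^*$. We use the following conditions.

**Condition 1** The set $\Theta$ is compact and convex, contains $B_\rho$, and lies within distance $R$ of $\theta^*$.

**Condition 2** The matrix $H=\nabla^2\mathcal L_0(\theta^*)$ satisfies $\lambda_-I\preceq H\preceq\lambda_+I$, with $\lambda_->0$.

**Condition 3** On $B_\rho$, the map $\theta\mapsto\nabla^2\ell(\theta;z,z')$ is $M(z,z')$-Lipschitz, where $\|M(Z,Z')\|_8\le M_0$. We may take $M$ symmetric.

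**Condition 4** For some $\tau\ge0$ and all $\theta\in B_\rho$,

$$
\|\nabla\ell(\theta;Z,Z')\|_{16}\le G\sqrt p,
\qquad
\|\nabla^2\ell(\theta;Z,Z')\|_{16}\le Gp^{\tau/16}.
$$

**Condition 5** If $\tau>0$, then $p^\tau(\log p)^8\le C_0n^7$.

Conditions 1–4 restate Conditions 2, 3, 5 and 6 of Chen et al. (2023). Condition 5 follows from their assumption that $p^\tau=O(n^{7-\zeta})$ for some $\zeta>0$. Their other conditions are not needed. The letter $C$ denotes constants depending only on $\rho,R,\lambda_\pm,M_0,G,\tau$ and $C_0$.

Define

$$
g(z)=\mathbb E\nabla\ell(\theta^*;z,Z'),\qquad
A=\mathbb E|H^{-1}g(Z)|^2,\qquad
a=\|\widehat\theta_0-\theta^*\|_4 .
$$

For $\widehat\theta_0$ in a specified smaller ball about $\theta^*$, Theorems 4 and 8 of Chen et al. (2023) assert that

$$
\mathbb E|\widetilde\theta-\theta^*|^2
\le\frac{4A}N+C\left(\gamma^2+\gamma\sqrt{\frac AN}+\frac{p\log N\log\log N}{N^2}\right), \tag{3}
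$$

where

$$
\gamma^2=a^2\max\left\{\frac pN,\frac{\log p}n,a^2\right\}
+\frac pN\max\left\{\frac pN,\frac{\log p}n\right\}
+\frac{K(\log p)^8}{n^8}.
$$

### 4.1 The Error Bound

Our analysis involves the sample through four quantities:

$$
\begin{aligned}
u&=-H^{-1}\nabla\widetilde{\mathcal L}_N(\theta^*),
& r&=|\widehat\theta_0-\theta^*|+|u|,\\
D&=|\nabla^2\mathcal L_n^1(\theta^*)-H|+|\nabla^2\widetilde{\mathcal L}_N(\theta^*)-H|,
& W&=1+U_1M+\widetilde UM .
\end{aligned}
$$

**Proposition 1** *Under Conditions 1–3, for every sample,*

$$
|\widetilde\theta-\theta^*-u|\le C\,(Dr+W^2r^2+D^8).
$$

To state the integrated form, let $Q=\nabla^2\ell(\theta^*;Z,Z')$ and set

$$
v=\max\{1,|\mathbb EQ^2|\},\qquad
\eta=\sqrt{\frac{v\log p}n},\qquad
\varepsilon=a+\sqrt{\frac pN},\qquad
\Gamma=\varepsilon(\varepsilon+\eta)+\eta^8. \tag{4}
$$

**Theorem 2** *Assume Conditions 1–5, and put $\xi=-\frac2N\sum_{k,i}H^{-1}g(Z_{k,i})$. For either estimator and any $\Theta$-valued $\widehat\theta_0$,*

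$$
\|\widetilde\theta-\theta^*-\xi\|_2\le C\Gamma, \tag{5}
$$

$$
\left|\,\mathbb E|\widetilde\theta-\theta^*|^2-\frac{4A}N\right|
\le C\left(\Gamma^2+\Gamma\sqrt{\frac AN}\right). \tag{6}
$$

*In particular, (3) holds with $v\log p$ in place of $\log p$. It holds as printed when $v$ is bounded.*

**Remark 3** The proof uses $\eta$ only through the estimate $\|D\|_{16}+n^{-1/2}\le C\eta$. Lemma 14 of Chen et al. (2023) asserts the Hessian rate $\sqrt{(\log p)/n}$. Our proof therefore gives (3) as printed in every model where that assertion is true. It does so without the factor $K$ in $\gamma^2$, without the last term of (3), and without restricting $\widehat\theta_0$ to a small ball.

### 4.2 Statistical Efficiency

The conditions always imply

$$
v\le C\min\{p,\,p^{\tau/15}\}. \tag{7}
$$

Thus $v$ is bounded if $p$ is bounded or $\tau=0$. Moreover, $\kappa=p+v\log p$ is $O(p)$ when $\tau<15$, and is $O(p\log p)$ for every $\tau$.

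**Corollary 4** *Assume Conditions 1–5, and let $n\to\infty$.*

*(i) If $a=O(\sqrt{p/n})$ and $K\kappa=o(n)$, then both $\widetilde\theta$ and $\widehat\theta_N$ have MSE $4A/N+o(p/N)$.*

*(ii) If $|\widehat\theta_0-\theta^*|=O_{\mathbb P}(\sqrt{p/n})$ and $Kp\kappa=o(n)$, then $\sqrt N|\widetilde\theta-\widehat\theta_N|\to0$ in probability. If also the eigenvalues of $V_0=\mathbb E[g(Z)g(Z)^\top]$ are bounded away from zero, then for deterministic unit vectors $w$,*

$$
\frac{\sqrt N\,w^\top(\widetilde\theta-\theta^*)}{\sqrt{4w^\top H^{-1}V_0H^{-1}w}}
\xrightarrow{\mathcal D}\mathcal N(0,1).
$$

For fixed $p$, part (ii) is the normal limit in Theorem 9 of Chen et al. (2023), under the same restriction $K=o(n)$. For growing $p$, our restriction is stronger than their $pK=o(n)$, which the next example shows to be insufficient.

### 4.3 Examples

Let $Z=(X,Y)$, with $X\in\mathbb R^p$ symmetric and $Y>0$ independent of $X$. Take $\Theta$ to be a closed ball about $\theta^*=0$, and

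$$
\ell(\theta;z,z')=\frac{y+y'}4|\theta|^2-\frac12(x+x')^\top\theta. \tag{8}
$$

**Example 1 (The factor $v$).** Fix any $\tau>0$. Put $p=\lfloor n^{1/(2+\tau)}\rfloor$ and $b=p^{\min(\tau,8)/15}$, and let $\Theta$ be the unit ball. Let $Y=1+b$ with probability $1/b$, and $Y=1$ otherwise. Then $v\asymp b$.

(a) Let $X=\pm\sigma e_1$ for a small fixed $\sigma>0$, let $K=n^2$, and let $\widehat\theta_0$ minimize $\mathcal L_n^1$. All hypotheses of the published Theorem 4 hold. For large $n$, the MSE is at least a constant times $v/n^2$, whereas the right side of (3) is $O((\log p)/n^2)$. Hence (3) fails. Theorem 2 gives $O(v(\log p)/n^2)$, which is sharp up to the logarithm.

(b) Let $X$ be uniform on $\{-1,1\}^p$, let $K=\lceil n/(p\sqrt b)\rceil$, and let $\widehat\theta_0=\sqrt{p/n}\,e_1$. Then $pK=o(n)$, $H=2I$ and $V_0=I/4$, but $\sqrt N e_1^\top\widetilde\theta$ is not tight.

**Example 2 (The parameter space).** Let $X=\pm e_1$, let $\widehat\theta_0=0$, and let $\mathbb P(Y\le t)=1/\log(e/t)$ for $0<t\le1$. The unconstrained minimizer of (2) has infinite MSE for every $n$ and $K$. The MSE of either constrained estimator tends to infinity with the radius of $\Theta$.

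## 5. Conclusions

The MSE bounds for SU-ERM and OS-ERM follow from the same convexity inequality. Neither the global minimizer nor uniform control of the individual machines is required. The argument also identifies the Hessian variance as a parameter that the bound must include when the dimension grows.

## Appendix A.

Translate so that $\theta^*=0$. Conditions 3 and 4 give integrable bounds for the gradient and Hessian, uniformly on $B_\rho$. We may therefore differentiate under the expectation, obtaining $\mathbb E\nabla\ell(0;Z,Z')=0$ and $\mathbb EQ=H$.

### A.1 Proof of the Main Theorem

**Proof of Proposition 1.** We prove the bound for any positive number $r\ge|\widehat\theta_0|+|u|$. The case $r=0$ then follows by a limit. Put $c=\min\{\rho/2,\lambda_-/6\}$.

We always have $|\widetilde\theta-u|\le R+r$. If $D\ge c$, this is at most $R(D/c)^8+Dr/c$. If $Wr\ge c$, it is at most $(R/c^2+1/c)W^2r^2$, because $W\ge1$. So assume $D<c$ and $Wr<c$. Then $2r<\rho$, and in particular $u\in\Theta$.

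Let $\theta$ be the point of the segment $[u,\widetilde\theta]$ at distance $t=\min\{r,|\widetilde\theta-u|\}$ from $u$. Both $|\theta|$ and $|\theta-\widehat\theta_0|$ are at most $2r$. The convex function $\mathcal S$ is minimal at $\widetilde\theta$, so it is nonincreasing along the segment. Hence

$$
(\theta-u)^\top\nabla\mathcal S(\theta)\le0. \tag{9}
$$

By the fundamental theorem of calculus,

$$
\nabla\mathcal S(\theta)=J(\theta-\widehat\theta_0)+\nabla\widetilde{\mathcal L}_N(\widehat\theta_0),
\qquad
\nabla\widetilde{\mathcal L}_N(\widehat\theta_0)=\widetilde J\widehat\theta_0-Hu .
$$

Here $\widetilde J$ is the average of $\nabla^2\widetilde{\mathcal L}_N$ over $[0,\widehat\theta_0]$. For (1), $J$ is the average of $\nabla^2\mathcal L_n^1$ over $[\widehat\theta_0,\theta]$, and for (2) it is $\nabla^2\mathcal L_n^1(\widehat\theta_0)$. In both cases,

$$
\nabla\mathcal S(\theta)=H(\theta-u)+(J-H)(\theta-\widehat\theta_0)+(\widetilde J-H)\widehat\theta_0 ,
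$$

and Condition 3 gives $|J-H|+|\widetilde J-H|\le D+2Wr$. Substituting into (9) yields

$$
\lambda_-t\le2r(D+2Wr)<6cr\le\lambda_-r .
$$

Thus $t<r$, which forces $t=|\widetilde\theta-u|$. Since $W\ge1$, the first inequality of the last display proves the claim. ∎

We next state the two standard inequalities that we use. For i.i.d. random vectors $Y_1,\dots,Y_m$ in any Euclidean space,

$$
\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_8\le C\sqrt m\,\|Y_1\|_8. \tag{10}
$$

For independent self-adjoint $p\times p$ random matrices and $2\le q\le16$,

$$
\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_q\le C\sqrt{\log p}\,\Big\|\sum_iY_i^2\Big\|_{q/2}^{1/2}. \tag{11}
$$

Both constants are absolute. Symmetrization bounds each left side by twice the corresponding norm of $\sum_i\epsilon_iY_i$, where the $\epsilon_i$ are independent random signs. Then (10) follows from the scalar Khintchine inequality in each coordinate and Minkowski's inequality. For (11), apply conditionally the matrix Khintchine inequality of Lust-Piquard (1986), in the form of Chen, Gittens and Tropp (2012, Proposition A.2): for fixed self-adjoint $B_i$ and $s\ge2$,

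$$
\Big(\mathbb E\Big|\sum_i\epsilon_iB_i\Big|_{S_s}^s\Big)^{1/s}
\le\sqrt s\,\Big|\Big(\sum_iB_i^2\Big)^{1/2}\Big|_{S_s}.
$$

At $s=\max\{16,\log p\}$, the Schatten norm $|\cdot|_{S_s}$ is within a factor $e$ of the spectral norm.

**Lemma 5** *Under Conditions 1–5,*

$$
\|u\|_8\le C\sqrt{p/N},\qquad \|W-\mathbb EW\|_8\le C/\sqrt n,\qquad \|D\|_{16}\le C\eta .
$$

**Proof.** Put $m=\lfloor n/2\rfloor\ge n/3$. The statistic $U_k\phi$ is the average, over all orderings of block $k$, of the mean of $\phi$ over $m$ consecutive disjoint pairs. By the triangle inequality, its centred $L^q$ norm is at most that of a mean of $m$ independent copies of $\phi(Z,Z')$. The same holds for $\widetilde U\phi$ with $Km$ copies. The first two bounds now follow from (10).

For the third, let $Q_1,\dots,Q_m$ be independent copies of $Q$, and put $s^2=\|\sum_iQ_i^2\|_8<\infty$. The same reduction and (11) give

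$$
\|D\|_{16}\le2\|\nabla^2\mathcal L_n^1(0)-H\|_{16}\le C\sqrt{\log p}\;s/m .
$$

It remains to show that $s\le C\sqrt{nv}$. If $\tau=0$, the triangle inequality gives $s^2\le mG^2$.

If $\tau>0$, put $\mu=\|\max_i|Q_i|\|_{16}\le G(mp^\tau)^{1/16}$. Condition 5 gives $\mu\sqrt{\log p}\le C\sqrt n$. Apply (11) to the matrices $Q_i^2$, and use $|\sum_iQ_i^4|\le\max_i|Q_i|^2\,|\sum_iQ_i^2|$ with the Cauchy–Schwarz inequality:

$$
s^2\le mv+C\sqrt{\log p}\,\Big\|\sum_iQ_i^4\Big\|_4^{1/2}
\le mv+C\sqrt{\log p}\,\mu s\le nv+C\sqrt n\,s .
$$

Since $v\ge1$, this implies $s\le C\sqrt{nv}$. ∎

**Proof of Theorem 2.** Write $\Delta=W-\mathbb EW$. Because $\mathbb EW\le C$ and $|\widehat\theta_0|\le R$,

$$
W^2r^2\le C\big(W^2|u|^2+|\widehat\theta_0|^2+\Delta^2|\widehat\theta_0|\big).
$$

Proposition 1, Hölder's inequality and Lemma 5 therefore give

$$
\|\widetilde\theta-u\|_2
\le C\big(\|D\|_4\|r\|_4+\|W\|_8^2\|u\|_8^2+a^2+\|\Delta\|_8^2\,a+\|D\|_{16}^8\big)
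\le C\Gamma ,
$$

where we used $\|r\|_4\le C\varepsilon$ and $1/n\le C\eta$.

Let $h(z,z')=\nabla\ell(0;z,z')-g(z)-g(z')$, so that $u-\xi=-H^{-1}\widetilde Uh$. Since $\mathbb Eh(z,Z')=0$, the $K\binom n2$ summands of $\widetilde Uh$ are orthogonal in $L^2$. Each has second moment at most $Cp$. Hence

$$
\|u-\xi\|_2\le C\sqrt{p/(nN)}\le C\varepsilon\eta ,
$$

which proves (5). Independence gives $\|\xi\|_2^2=4A/N$. Expanding $|\xi+(\widetilde\theta-\xi)|^2$ and applying the Cauchy–Schwarz inequality proves (6).

Finally,

$$
\Gamma^2\le C\Big(a^4+a^2\eta^2+\frac{p^2}{N^2}+\frac pN\eta^2+\eta^{16}\Big).
$$

Each of these five terms is at most $\gamma^2$ once $\log p$ is replaced there by $v\log p$. This proves the assertions about (3). ∎

### A.2 Proofs of Results Related to Efficiency

**Proof of (7).** We have $|\mathbb EQ^2|=\sup_{|w|=1}\mathbb E|Qw|^2$. Since $Q\succeq0$, for every unit $w$ and $t>0$,

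$$
|Qw|^2\le t\,w^\top Qw+t^{-14}|Q|^{16},
$$

as one sees by separating $|Q|\le t$ from $|Q|>t$. Taking expectations with $t=p^{\tau/15}$ gives $v\le Cp^{\tau/15}$. Taylor's formula also gives

$$
\tfrac\rho2|Qw|\le|\nabla\ell(\rho w/2;Z,Z')|+|\nabla\ell(0;Z,Z')|+\tfrac{\rho^2}8M(Z,Z'),
$$

and so $v\le Cp$. ∎

**Proof of Corollary 4.** In both parts, $p\le n$ eventually. By (7) and Condition 5, $\eta^2\le Cn^{-8/15}\log n$, so $\eta^8=O(n^{-2})$. Put $\beta=\sqrt{p\kappa}/n$. Then $\Gamma=O(\beta)$ whenever $a=O(\sqrt{p/n})$.

With a single block of size $N$, the function (1) is the global risk. Applying (5) in that case, with initial value $\theta^*$, gives $\|\widehat\theta_N-\xi\|_2=O(\beta)$.

In part (i), we also have $\|\widetilde\theta-\xi\|_2=O(\beta)$. The conclusion follows because $\beta^2=o(p/N)$ and $A\le Cp$.

In part (ii), Proposition 1, Lemma 5 and the bound on $u-\xi$ give $|\widetilde\theta-\xi|=O_{\mathbb P}(\beta)$. Here $\sqrt N\beta\to0$, which proves the first claim. The variable $w^\top H^{-1}g(Z)$ has variance bounded below and fourth moment $O(p^2)=o(N)$. Lyapunov's theorem applied to $w^\top\xi$ proves the second. ∎

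### A.3 Verification of the Examples

Let $\bar X,\bar Y$ be the full-sample means and $\bar X_1,\bar Y_1$ the means on machine 1. For the loss (8), the functions (1) and (2) differ by a constant and have Hessian $\bar Y_1I$. Both estimators therefore equal the projection onto $\Theta$ of

$$
T=\frac{\bar X+(\bar Y_1-\bar Y)\widehat\theta_0}{\bar Y_1}. \tag{12}
$$

**Example 1.** Here $\mathcal L_0(\theta)=|\theta|^2$, $H=2I$, $g(z)=-x/2$ and $v=4+(b-1)/2$. The Hessian of the loss does not depend on $\theta$, so we may take $\rho=1/2$ and $M_0=1$. On $\Theta$,

$$
|\nabla\ell|\le\frac{y+y'}2+\sqrt p,\qquad
|\nabla^2\ell|=\frac{y+y'}2,\qquad
\|Y\|_{16}\le1+b^{15/16}\le2p^{\min(\tau,8)/16}.
$$

Thus all six conditions of Chen et al. (2023) hold with fixed constants. Their growth condition holds because $p^\tau\le n$.

In both parts, $b$, $n/b$ and $K$ tend to infinity. Consequently $\bar Y_1\to2$ in probability, and the binomial central limit theorem gives

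$$
\sqrt{n/b}\,(\bar Y_1-\bar Y)\xrightarrow{\mathcal D}G_1\sim\mathcal N(0,1).
$$

Also $|T|\to0$ in probability, so $\widetilde\theta=T$ with probability tending to one.

In part (a), $\widehat\theta_0=\bar X_1/\bar Y_1$, so $|\widehat\theta_0|\le|\bar X_1|\le\sigma$. For small fixed $\sigma$, it always lies in the ball required by the published theorem. Moreover, $a^4\le3/n^2$, $A=\sigma^2/16$ and $N=n^3$. Substitution shows that the right side of (3) is $O((\log p)/n^2)$.

On the other hand, $n\bar X\to0$ in probability, and (12) gives

$$
\frac n{\sqrt b}\,e_1^\top\widetilde\theta\xrightarrow{\mathcal D}\frac\sigma4G_1G_2 ,
$$

where $G_2$ is standard normal and independent of $G_1$. By Fatou's lemma for convergence in distribution,

$$
\liminf_{n\to\infty}\frac{n^2}b\,\mathbb E|\widetilde\theta|^2\ge\frac{\sigma^2}{16}.
$$

Since $b/\log p\to\infty$, this contradicts (3). The step that fails in the original argument is its Lemma 14, because here $\mathbb E|\nabla^2\mathcal L_n^1(0)-H|^2=(b-1)/n$.

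In part (b), $\sqrt Ne_1^\top\bar X=O_{\mathbb P}(1)$ and $pKb/n\sim\sqrt b$. Hence (12) gives $b^{-1/4}\sqrt Ne_1^\top\widetilde\theta\xrightarrow{\mathcal D}G_1/2$, which rules out tightness. ∎

**Example 2.** The data are bounded and $H=(\mathbb EY)I$, so the conditions hold. By (12), $T=\bar X/\bar Y_1$. For every $0<t\le1$, independence gives

$$
\mathbb E|T|^2=\frac1N\mathbb E\bar Y_1^{-2}\ge\frac1{Nt^2\{\log(e/t)\}^n}.
$$

Letting $t\downarrow0$ shows that $\mathbb E|T|^2=\infty$. If $\Theta$ has radius $R$, the constrained MSE is $\mathbb E\min\{|T|^2,R^2\}$, which tends to infinity by monotone convergence. ∎
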